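\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Default Ambiguity: A Dichotomy for\\ Scale-Free Bank-Level Regulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a financial network with debts and credit default swaps, the clearing problem can have many solutions, and the best one is hard to find. We ask which regulations prevent this. We consider networks without default costs, and rules that judge each bank by its own funds, its debt to outside creditors, and the types and sizes of the contracts that involve it. The rule must be scale-free, open and monotone in funds and outside debt, and it must permit sufficiently small positions. Otherwise it is arbitrary.

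We show that such a regulation guarantees a unique solution if and only if, for a single exponent $p\in[1,\infty]$, no compliant bank amplifies perturbations in a weighted $\ell_p$ norm. In this case, a simple iteration clears every compliant network in time polynomial in its size and $1/\epsilon$, with an error of $\epsilon$ times each bank's maximal liabilities. Under every other regulation of this class, there are networks with exponentially many solutions, and the minimum number of defaults is NP-hard to approximate within a factor of $n^{1-\epsilon}$. As an application, capping the naked swaps on each bank below half of its outside debt guarantees uniqueness when funds are positive, and no larger fraction does. Moreover, two regulations that each guarantee uniqueness can fail when banks may choose between them.
\end{abstract}

\section{Introduction}

After a shock to a network of banks, somebody has to determine which banks are in default and how much they can pay. This is the \emph{clearing problem}. If all contracts are simple debts and every bank has some funds, it has exactly one solution. Once banks can trade credit default swaps (CDSs) on each other, there may be many solutions, each favoring different banks. This is known as \emph{default ambiguity}.

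Papp and Wattenhofer \cite{PW} showed that an authority cannot resolve the ambiguity by optimization: for a range of natural objectives, the best solution is NP-hard even to approximate. They then asked which restrictions would let a regulator avoid the situation, and examined several candidates one at a time.

In this paper, we answer their question for a whole class of restrictions at once. Financial rules are typically checked bank by bank. Capital requirements, position limits and caps on the CDSs written on a given name all have this form. We study arbitrary rules of this form that do not depend on the identity of counterparties, subject to three conditions. Only ratios matter; additional funds or suitably backed outside debt never hurt; and positions that are small relative to the bank are permitted. We assume throughout that there are no default costs.

Our main result is that there is only one mechanism by which such a rule can prevent ambiguity. We view a bank as a device that turns the losses of other banks into losses of its own. If no compliant bank increases the size of a perturbation, measured in a suitable weighted $\ell_p$ norm, then every compliant network has a unique solution. We prove the converse: whenever a regulation guarantees uniqueness, an exponent $p$ and weights with this property exist, although the definition of a regulation mentions no norm.

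This yields a computational dichotomy. A regulation that guarantees uniqueness also makes approximate clearing efficient. A regulation that admits even one ambiguous network admits networks where the best solution is NP-hard to approximate within $n^{1-\epsilon}$.

Finally, we apply the characterization to concrete rules. Uniqueness does not require a ban on naked CDSs: it suffices to cap the naked CDSs on each bank below half of its outside debt, and this constant is sharp. Alternatively, one can require each bank's funds to exceed twice the protection it trades. However, these rules correspond to $p=1$ and $p=\infty$, and if each bank may choose which one to follow, then ambiguity and hardness return.

\section{Related Work}

The debt-only model is due to Eisenberg and Noe \cite{EN}. Schuldenzucker, Seuken and Battiston \cite{SSB1,SSB2} added CDSs, identified default ambiguity, and proved that approximate clearing is PPAD-complete. They also gave a fully polynomial approximation scheme for networks without naked CDSs. Later work studies exact clearing \cite{IKV1} and explicit approximation thresholds \cite{IKV2,DHK,Cer}. Ioannidis, de Keijzer and Ventre \cite{IKV2} give a polynomial algorithm when a central CDS debtor is combined with a ban on naked CDSs.

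The closest work is \cite{PW}, from which we take the question, the objective functions and the outline of our SAT reduction. It proves hardness under unit weights, under positive funds, and under a topological condition called RFC. It also proves uniqueness when funds are positive and all CDSs are covered.\footnote{The final theorem of \cite{PW} claims uniqueness for all RFC networks with positive funds. This needs a stronger hypothesis. Let two banks have funds $1$, and let each sell a CDS of weight $4$ on the other to a third bank with positive funds. The network is RFC, but the recovery rates $(1,1)$ and $(\frac12,\frac12)$ both clear it. We do not use that theorem.} Each of these results concerns one specific restriction. Unit weights and RFC lie outside our class, while positivity of funds is its weakest member.

Contraction is a familiar \emph{sufficient} condition for uniqueness. Fischer \cite{Fis} uses it for networks with derivatives, and the damping effect of outside debt is central to \cite{GY}. The geometric means in Section \ref{sec:examples} are analogues of Ostrowski's nonsingularity criterion \cite{Ost}; see \cite{Var} for the theory of such criteria. To our knowledge, the \emph{necessity} of a contraction property for financial regulations is new.

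Our proofs borrow several ideas. Local rules cannot distinguish a network from its rewirings, as in Angluin's covering argument \cite{Ang}. Our certificates are dissipation inequalities in the sense of Willems \cite{Wil}, and the averaging in Appendix \ref{app:local} resembles converse small-gain theorems \cite{MT,Sha}, where the norm is given in advance. We also use the tensor power trick; see \cite{AN} for its connection to $\ell_p$ norms.

\section{Model definition}

\subsection{Banks and contracts}

A network has $n$ banks. Each bank $v$ has \emph{funds} $e_v$, which are the external assets left after the shock. It also has \emph{deposits} $o_v>0$, a debt to creditors outside the network. In the model of \cite{PW}, deposits are a debt to a sink node.

The banks are connected by a finite list of contracts. Each contract has a positive rational \emph{weight} $\delta$ and involves distinct banks. Let $r_v\in[0,1]$ be the recovery rate of $v$, and let $d_v=1-r_v$ be its \emph{loss}. There are three types of contracts.
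\begin{itemize}
\item In a \emph{debt}, a debtor $u$ owes $\delta$ to a creditor $v$.
\item In a \emph{naked CDS}, a seller $u$ owes $\delta\, d_w$ to a buyer $v$, where $w$ is the reference bank.
\item In an \emph{insured debt}, a debtor $w$ owes $\delta$ to a creditor $v$, and an insurer $u$ owes $\delta\, d_w$ to $v$.
\end{itemize}
An insured debt is just a debt together with a covered CDS. We list it separately so that a regulation can treat covered and naked CDSs differently. Several contracts may involve the same banks.

\subsection{Assets and liabilities}

Given a vector $r$, let $l_v(r)$ be the total amount that $v$ owes, including its deposits. Each bank $u$ pays an $r_u$ fraction of each of its liabilities. The assets $a_v(r)$ consist of $e_v$ and all payments to $v$. The vector $r$ is a \emph{solution} if
\[ r_v\, l_v(r)=\min\big(a_v(r),\,l_v(r)\big)\qquad\text{for every bank } v. \]
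Let $\bar l_v$ be the \emph{maximal liabilities} of $v$, obtained when every CDS is due in full. We call $r$ an \emph{$\epsilon$-solution} if the two sides of the equation differ by at most $\epsilon\,\bar l_v$ for every $v$.

A bank is in default if $r_v<1$, and its equity is $\max(a_v-l_v,0)$. Following \cite{PW}, two solutions are \emph{essentially different} if their sets of defaulting banks differ. The problems Min\textsc{Default}, Max\textsc{Surviving} and Max\textsc{Equity}$(v)$ optimize, over all solutions, the number of defaulting banks, the number of other banks, and the equity of $v$. In computational statements, funds and deposits are rational.

\subsection{Regulations}

The \emph{book} $\B_v$ of a bank is the multiset of pairs (role, weight) over all contracts that involve it. There are eight roles: two for debts, and three for each of the other types. In particular, the book records the CDSs written on $v$. It does not identify counterparties. We write $|\B|$ for the total weight of a book, and $\lambda\B$ for the book with all weights multiplied by $\lambda$.

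\begin{definition}\label{def:reg}
A \emph{regulation} consists of a number $c\in[0,1)$ and a set $\Gamma$ of triples $(\B,o,b)$ with $o,b>0$, such that the following hold.
\begin{itemize}
\item[(R1)] If $(\B,o,b)\in\Gamma$, then $(\lambda\B,\lambda o,\lambda b)\in\Gamma$ for all rational $\lambda>0$.
\item[(R2)] For each $\B$, the set $\{(o,b):(\B,o,b)\in\Gamma\}$ is open, and it is closed under increasing $o$ or $b$.
\item[(R3)] There is a constant $C\ge0$ such that $(\B,o,b)\in\Gamma$ whenever $o,b>C|\B|$.
\end{itemize}
The \emph{buffer} of a bank is $b_v=e_v-c\,\bar l_v$. A bank is \emph{compliant} if $(\B_v,o_v,b_v)\in\Gamma$, and a network is compliant if all its banks are. The regulation is \emph{unambiguous} if every compliant network has exactly one solution.
\end{definition}

The number $c$ is a flat capital ratio, and it may be zero. On top of it, $\Gamma$ can demand funds, deposits or a combination of the two. Apart from (R1) and (R3), the dependence on the book is arbitrary: it need not be monotone, continuous or computable. We always regard the regulation as fixed, and constants may depend on it. We write $h=1-c$.

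\section{The two kinds of regulations}\label{sec:main}

\paragraph{Links.} We split each contract into one or two directed \emph{links}. A link has the weight of its contract and carries a \emph{signal}. There are five kinds.
\begin{center}
\begin{tabular}{llll}
contract & kind & direction & signal\\ \hline
debt & $D$ & debtor $u$ to creditor & $d_u$\\
naked CDS & $R$ & reference $w$ to seller $u$ & $d_w$\\
 & $P$ & seller $u$ to buyer & $(1-d_u)\,d_w$\\
insured debt & $R'$ & debtor $w$ to insurer $u$ & $d_w$\\
 & $P'$ & insurer $u$ to creditor & $d_u\,d_w$
\end{tabular}
\end{center}
Note that the creditor of an insured debt receives $\delta(1-d_ud_w)$ in total. A bank with incoming signals $x_i$ therefore has
\[ a=e+\sum_{\text{in }D,P'}\delta_i(1-x_i)+\sum_{\text{in }P}\delta_ix_i,\qquad
l=o+\sum_{\text{out }D,R'}\delta_j+\sum_{\text{in }R,R'}\delta_ix_i, \]
and $d=\max(1-a/l,\,0)$. It sends $d$ on its links of kinds $D$, $R$ and $R'$. It sends $(1-d)x_i$ on the $P$ link that continues an incoming $R$ link $i$, and $d\,x_i$ on the $P'$ link that continues an incoming $R'$ link $i$.

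Together, the banks define a continuous map $F$ on the cube of signal vectors. Its fixed points correspond one-to-one to the solutions, so a solution exists by Brouwer's theorem.

A compliant bank has $a/l\ge e/\bar l>c$, and hence $d<h$. Accordingly, the \emph{range} of a signal is $[0,h^2)$ for kind $P'$, and $[0,h)$ for the other kinds. A link is \emph{active} if its signal is positive. The \emph{label} of an active link is its kind together with its signal $x$. The \emph{margin} of the label is $\mu=1-x/h^2$ for kind $P'$, and $\mu=1-x/h$ otherwise.

\paragraph{Perturbations.} A \emph{state} of a compliant bank is a choice of incoming signals within their ranges such that $a\neq l$. In a state, the outgoing signals are differentiable in the incoming ones. We write $J$ for the Jacobian, restricted to active links. Perturbing active incoming links never changes an inactive outgoing link. A solvent bank has $\Delta d=0$, and a bank in default has
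\begin{equation}\label{eq:grad}
\Delta d=\frac{(1-d)\,\Delta l-\Delta a}{l}.
\end{equation}

We will often \emph{dilute} a defaulting bank by adding $z\ge0$ to its deposits and $(1-d)z$ to its funds. This raises the buffer by $(h-d)z$, so the bank stays compliant. It changes no signal, and it multiplies $\Delta d$ by $l/(l+z)$.

For a vector $\xi$ indexed by links, let
\[ \|\xi\|_p=\Big(\sum_i\delta_i|\xi_i|^p\Big)^{1/p},\qquad \|\xi\|_\infty=\max_i|\xi_i|. \]
Given a function $\omega$ on labels, $\omega\xi$ denotes the vector in which each $\xi_i$ is multiplied by the value of $\omega$ at the label of link $i$.

\begin{definition}
A \emph{certificate} for a regulation consists of an exponent $p\in[1,\infty]$, a constant $K$, and a function $\omega$ on labels with $1\le\omega\le K/\mu$, such that
\begin{equation}\label{eq:cert}
\|\omega\,J\xi\|_p\le\|\omega\,\xi\|_p
\end{equation}
for every compliant bank, every state, and every vector $\xi$ on its active incoming links.
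\end{definition}

A certificate is a statement about single banks. Our main theorem says that it determines the behavior of all networks.

\begin{theorem}\label{th:main}
Every regulation in the sense of Definition \ref{def:reg} satisfies exactly one of the following.
\begin{itemize}
\item[(I)] It has a certificate. Every compliant network has exactly one solution, and an $\epsilon$-solution can be computed in time polynomial in the input size and $1/\epsilon$.
\item[(II)] It has no certificate. There are compliant networks with $2^{\Omega(n)}$ essentially different solutions. For every $\epsilon>0$, the optimal values of Min\textsc{Default}, Max\textsc{Surviving} and Max\textsc{Equity}$(v)$ in compliant networks are NP-hard to approximate within a factor of $n^{1-\epsilon}$.
\end{itemize}
\end{theorem}

The proof distinguishes whether the regulation is \emph{expanding}, a notion defined below. An expanding regulation has the ambiguity and hardness of (II), by Theorem \ref{th:hard}. Any other regulation has a certificate, by Theorem \ref{th:cert}. A certificate implies the rest of (I), by Theorem \ref{th:unique}; in particular, an expanding regulation cannot have one. These three results prove Theorem \ref{th:main}.

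\section{Regulations that leave the best solution hard}

\subsection{Tools and gadgets}

A regulation does not see who is at the other end of a link. We can therefore build compliant networks by joining the link ends of compliant banks.

A \emph{circuit} is a finite collection of compliant banks, each in a state, in which some outgoing link ends are joined to incoming ends of the same kind, weight and signal. Each end is joined at most once, and there must be no directed cycle. The unjoined ends are the \emph{inputs} and \emph{outputs}. The chain rule gives a Jacobian $M$ from active inputs to active outputs. By (R1), we can \emph{scale} a circuit by any positive rational, which changes neither its signals nor $M$.

If all ends of a collection of compliant banks are joined, and every directed cycle has length at least $3$, then we obtain a compliant network. Indeed, the links combine into contracts between distinct banks.

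We call a link \emph{standard} if it has kind $R$ and signal $h/2$. We call a compliant bank \emph{rich} if $e>\bar l$. A rich bank never defaults, and by (R3) there is one for every book. The following gadgets are constructed in Appendix \ref{app:gadgets}. They may have inputs and outputs besides those mentioned.

\begin{lemma}\label{lem:gadgets}
There is a constant $\eta\in(0,1)$ with the following properties.
\begin{itemize}
\item[(a)] \textbf{Relay.} Take two active links with any labels, with weights $\delta$ and $\delta'$, and let $\mu'$ be the margin of the second. If $0<|g|\le2\eta\mu'\min(1,\delta/\delta')$, then some circuit has the first link as an input, the second as an output, and derivative $g$ between them.
\item[(b)] \textbf{Mixer.} Take any two lists of standard links with the same total weight $W$. Some circuit has the first list as inputs and the second as outputs, with derivative $\eta\delta_i/W$ from input $i$ to each output.
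\item[(c)] \textbf{Terminals.} Any input of a circuit can be supplied with its signal as a constant, and any output can be absorbed, by adding compliant banks with no other unjoined ends.
\end{itemize}
\end{lemma}

\begin{definition}
A \emph{$(g,\rho)$-amplifier} is a circuit with a designated standard input of some weight $\delta$, a designated standard output of weight $\rho\delta$, and derivative $g>0$ between them. A regulation is \emph{expanding} if it has a $(g,1)$-amplifier with $g>1$.
\end{definition}

After scaling, a $(g,\rho)$-amplifier and a $(g',\rho')$-amplifier can be joined in series. The result is a $(gg',\rho\rho')$-amplifier.

\subsection{From an amplifier to hardness}

\begin{theorem}\label{th:hard}
An expanding regulation has the ambiguity and hardness properties stated in (II).
\end{theorem}

\begin{proof}
We first build a branching gadget. Take a compliant bank $z$ with one standard input and three standard outputs, all of weight $1$, and a positive derivative between them (see Appendix \ref{app:gadgets}). In front of it, put at least two copies of a $(g,1)$-amplifier with $g>1$, and enough of them to make the total derivative exceed $1$. Attach terminals to all ends except the first input and the three outputs.

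The loss of $z$ is now a continuous function $f:[0,1]\to[0,1]$ of the input signal, with $f(h/2)=h/2$ and $f'(h/2)>1$. Hence there are $x_-<x_+$ with $f(x_-)<x_-$ and $f(x_+)>x_+$. These inequalities and compliance survive small changes of funds and deposits, so we may make all of these rational. By the intermediate value theorem, $f$ has a fixed point below $x_-$ and one above $x_+$.

Join one output of $z$ to the input. This gives a gadget of constant size with two spare CDSs of weight $1$ on $z$. For some rational constants $\theta,\sigma\in(0,1)$, it has a solution with $d_z\ge\theta+\sigma$ and one with $d_z\le\theta-\sigma$. It may have other solutions as well.

We read these solutions with \emph{threshold banks}. A threshold bank has deposits $\Lambda$ and funds $\Lambda-s$, where $|s|\le1$. It buys naked CDSs of weight $1$ from one rich bank and sells such CDSs to another, so that
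\[ l-a=s+\sum_{\text{sold on }w}d_w-\sum_{\text{bought on }w}d_w . \]
Let $\Lambda$ be a sufficiently large constant times the number of contracts in the network. Then all threshold banks are compliant by (R3), and they have $l\le2\Lambda$.

Given a 3-SAT formula of size $m$, we take one branching gadget per variable. Put $\sigma_1=\sigma/(2\Lambda)$ and $\sigma_2=\sigma_1/(2\Lambda)$, and add the following threshold banks.
\begin{itemize}
\item The bank of a positive literal sells protection on $z$ and has $s=-\theta$. The bank of a negative literal buys protection on $z$ and has $s=\theta$.
\item The bank of a clause buys protection on the banks of its literals and has $s=\sigma_1$.
\item Each of $m^{\lceil2/\epsilon\rceil}$ final banks sells protection on all clause banks and has $s=-\sigma_2/2$.
\end{itemize}
None of these banks affects the branching gadgets.

Suppose the formula is satisfiable. In each gadget, choose the high or the low solution according to a satisfying assignment. Every true literal then has a loss of at least $\sigma_1$, so all clause banks survive. Thus all final banks survive with positive equity.

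Suppose the formula is unsatisfiable. In any solution, call a variable true if $d_z>\theta$. Some clause is false, and none of its literal banks defaults. The bank of this clause has a loss of at least $\sigma_2$, so all final banks default and have equity $0$.

There are only $O(m)$ other banks. For large $m$, the two cases therefore differ by more than a factor of $n^{1-\epsilon}$ in all three objectives, where $v$ is any final bank. Finally, disjoint copies of one gadget with its literal banks give $2^{\Omega(n)}$ essentially different solutions.
\end{proof}

\section{Regulations that ensure a unique solution}

\subsection{Finding the exponent}

We now assume that the regulation is not expanding. An amplifier may still have a large derivative, as long as it drives a much smaller contract. It may also drive a much larger contract, as long as its derivative is small. The exponent $p$ is the exchange rate between these two effects.

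\begin{lemma}\label{lem:exp}
If the regulation is not expanding, then there is a $t\in[0,1]$ such that every $(g,\rho)$-amplifier satisfies $g\rho^t\le1$.
\end{lemma}

\begin{proof}
Associate the affine function $\varphi(t)=\log g+t\log\rho$ with each amplifier. A relay with derivative $\eta\min(1,\rho)$ leads from its output back to the weight of its input. Hence $g\eta\min(1,\rho)\le1$, that is, $\min_{t\in[0,1]}\varphi(t)\le\log(1/\eta)$.

Joining amplifiers in series adds their functions, so the same bound holds for all nonnegative integer combinations. Dividing by the sum of the coefficients and passing to the limit shows that every convex combination has minimum at most $0$. By the minimax theorem, any finitely many of the functions are nonpositive at a common point. Compactness of $[0,1]$ gives a point that works for all of them.
\end{proof}

Fix such a $t$, and let $p=1/t$ and $p'=1/(1-t)$, with $1/0=\infty$. We next extend the bound to circuits with many inputs and outputs.

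\begin{lemma}\label{lem:uniform}
If the regulation is not expanding, then with $K=\eta^{-2}$, every circuit satisfies
\[ \|M\xi\|_p\le K\,\|\xi/\mu\|_p\qquad\text{for all }\xi. \]
\end{lemma}

\begin{proof}
Call a matrix $A$ \emph{standard} if it is the Jacobian from some standard inputs to some standard outputs of a circuit. Its rows and columns carry the weights of these links. Write $\langle\zeta,y\rangle=\sum_j\delta_j\zeta_jy_j$. Call a vector \emph{flat} if all its nonzero entries have the same absolute value.

We first claim that for standard $A$ and flat vectors $\xi,\zeta$,
\begin{equation}\label{eq:flat}
\langle\zeta,A\xi\rangle\le\eta^{-4}\,\|\xi\|_p\,\|\zeta\|_{p'} .
\end{equation}
We may assume that the nonzero entries are $\pm1$ and that the left side is positive. Let $W$ and $W'$ be the total weights of the supports of $\xi$ and $\zeta$. Use a mixer to split one link of weight $W$ into links matching the support of $\xi$, and connect these to the inputs through relays with derivatives $\eta\xi_i$. Pass the outputs in the support of $\zeta$ through relays with derivatives $\eta\zeta_j$, and mix them into one link of weight $W'$. This is an amplifier with
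\[ g=\eta^4\langle\zeta,A\xi\rangle/W'\qquad\text{and}\qquad\rho=W'/W . \]
Lemma \ref{lem:exp} gives $\langle\zeta,A\xi\rangle\le\eta^{-4}W^t(W')^{1-t}$, which is \eqref{eq:flat}.

Next, if $A$ and $A'$ are standard, then so is $A\otimes A'$, with product weights. For each input $i'$ of $A'$, take a copy of the circuit of $A$ scaled by $\delta_{i'}$, and name its inputs $(i,i')$ and its outputs $(j,i')$. For each output $j$ of $A$, take a copy of the circuit of $A'$ scaled by $\delta_j$, and name its inputs $(j,i')$ and its outputs $(j,j')$. The two ends named $(j,i')$ both have weight $\delta_j\delta_{i'}$, so we can join them. The derivative from $(i,i')$ to $(j,j')$ is then $A_{ji}A'_{j'i'}$.

Now let $\xi$ and $\zeta$ be arbitrary, with $k$ and $k'$ entries and $\langle\zeta,A\xi\rangle\ge0$. The entries of $\xi^{\otimes N}$ take at most $(N+1)^k$ absolute values. It is therefore a sum of at most this many flat vectors, each of norm at most $\|\xi\|_p^N$. The same applies to $\zeta^{\otimes N}$. Using \eqref{eq:flat} for $A^{\otimes N}$, we get
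\[ \langle\zeta,A\xi\rangle^N\le\eta^{-4}(N+1)^{k+k'}\|\xi\|_p^N\|\zeta\|_{p'}^N . \]
Take $N$-th roots and let $N\to\infty$. By duality, $\|A\xi\|_p\le\|\xi\|_p$.

Finally, consider any circuit. Feed each active input $i$ from a standard link of the same weight, through a relay with derivative $\eta\mu_i$. Convert each active output into a standard link of the same weight, through a relay with derivative $\eta$. This shows that $\eta^2M\operatorname{diag}(\mu)$ is standard, and the lemma follows.
\end{proof}

\subsection{Finding the weights}

The constant in Lemma \ref{lem:uniform} does not grow with the size of the circuit. This lets us absorb it into the weights $\omega$.

\begin{theorem}\label{th:cert}
A regulation that is not expanding has a certificate.
\end{theorem}

The proof is in Appendix \ref{app:local}. The idea is that for $p<\infty$, the inequalities \eqref{eq:cert} are linear in $\omega^p$. If they were infeasible, duality would give a finite set of perturbed banks that together emit much more than they receive. We then join many scaled copies of these banks into a circuit that violates Lemma \ref{lem:uniform}.

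\subsection{Uniqueness and efficient clearing}

A network has \emph{slack} $\gamma\in(0,h)$ if every bank stays compliant when its deposits and its buffer are both reduced by $\gamma\bar l_v$. By (R2), every compliant network has some slack. Let $X$ be the box of signal vectors whose entries are at most $(h-\gamma)^2$ on $P'$ links and at most $h-\gamma$ on other links. Slack $\gamma$ implies $d\le h-\gamma$ at every bank. Hence $F$ maps $X$ into itself, and $X$ contains all fixed points. All margins in $X$ are at least $\gamma$.

\begin{lemma}\label{lem:contract}
Suppose the regulation has a certificate, and consider a network with slack $\gamma$. Let $W$ be the total weight of its links and $\delta_{\min}$ the smallest weight. Then for all $x,x'\in X$ and $k\ge0$,
\[ \|F^k(x)-F^k(x')\|_\infty\le\frac{KW}{\gamma\,\delta_{\min}}\,(1-\gamma^2)^{\lfloor k/2\rfloor}\,\|x-x'\|_\infty . \]
\end{lemma}

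\begin{proof}
Consider a bank in a default state, with Jacobian $J$. Let $J_0$ be the Jacobian obtained by holding $d$ fixed. This is the limit of the Jacobians of the diluted bank as $z\to\infty$. Dilution changes no label, so $J_0$ satisfies \eqref{eq:cert}.

Now go in the other direction, removing $\gamma l$ from the deposits and $(1-d)\gamma l$ from the funds. The buffer falls by $(h-d)\gamma l$, so the bank remains compliant. The signals are unchanged, and $\Delta d$ is divided by $1-\gamma$. The resulting Jacobian $J_1$ satisfies \eqref{eq:cert}, and
\[ J=(1-\gamma)J_1+\gamma J_0 . \]
For a solvent bank, this identity holds with $J_1=J_0=J$.

Every link leaves one bank and enters one bank. The Jacobian of $F$ therefore has the same decomposition, and both parts satisfy \eqref{eq:cert}. The part $J_0$ only reads links of kinds $R$ and $R'$, and only writes to links of kinds $P$ and $P'$. When we expand the product of two consecutive Jacobians, the term with coefficient $\gamma^2$ thus vanishes. So two steps shrink $\|\omega\xi\|_p$ by a factor of at least $1-\gamma^2$.

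Along the segment from $x$ to $x'$, the first $k$ iterates of $F$ are continuous and piecewise rational. Split the segment into finitely many pieces such that, inside each piece and at each step, every signal is identically zero or positive, and every bank has $a<l$ throughout or $a\ge l$ throughout. In the latter case, the bank acts like a compliant bank with additional funds, for which $a>l$. The estimate above therefore applies inside every piece. In $X$ we have
\[ \delta_{\min}^{1/p}\|\xi\|_\infty\le\|\omega\xi\|_p\le\frac K\gamma\, W^{1/p}\|\xi\|_\infty , \]
and integrating along the segment proves the lemma.
\end{proof}

\begin{theorem}\label{th:unique}
Suppose the regulation has a certificate. Then every compliant network has exactly one solution, and an $\epsilon$-solution can be computed in time polynomial in the input size and $1/\epsilon$. Given slack $\gamma$, the solution itself can be approximated within $\epsilon$ in time polynomial in the input size, $1/\gamma$ and $\log(1/\epsilon)$.
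\end{theorem}

\begin{proof}
Uniqueness follows from Lemma \ref{lem:contract} as $k\to\infty$.

Given slack $\gamma$, iterate $F$ from the zero vector, rounding down to $q$ bits after each step. The iterates stay in $X$. By Lemma \ref{lem:contract} and telescoping, their distance from the fixed point after $k$ steps is at most
\[ \frac{KW}{\gamma\,\delta_{\min}}\Big((1-\gamma^2)^{\lfloor k/2\rfloor}+k\,2^{-q}\Big). \]
By \eqref{eq:grad}, each recovery rate is Lipschitz in the signals with constant $|\B_v|/o_v$. This proves the last claim.

For an arbitrary compliant network and $\epsilon\le1$, add $z_v=\epsilon\bar l_v/2$ to both the deposits and the funds of each bank. This raises the buffer by $hz_v$, so the new network has slack $h\epsilon/3$. In terms of the original assets and liabilities, its solution satisfies $r_v(l_v+z_v)=\min(a_v,l_v)+z_v$. It is thus an $(\epsilon/2)$-solution of the original network. Approximating it to polynomially many bits gives an $\epsilon$-solution.
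\end{proof}

The algorithm never uses $p$ or $\omega$. This is useful, since our proof of Theorem \ref{th:cert} is not constructive. We leave open whether the dependence on $1/\epsilon$ can always be made logarithmic without slack, for instance with the recent algorithms for $\ell_p$-nonexpansive maps \cite{DFZ,Lp}.

\section{Concrete regulations}\label{sec:examples}

We now turn to explicit rules. In the examples we take $c=0$, so the buffer equals the funds, and each rule also requires $e,o>0$. For a given bank, let $N$ be the total weight of the naked CDSs written on it. Let $\Pi$ be the total weight of the protection that it buys or sells, whether naked or covered. Let $W_{\rm in}$ and $W_{\rm out}$ be the total weights of its incoming and outgoing links. We use the convention $0^0=1$.

\begin{theorem}\label{th:rules}
\leavevmode
\begin{itemize}
\item[(a)] The rule $o>\lambda N$ is unambiguous if and only if $\lambda\ge2$.
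\item[(b)] The rule $e>2\Pi$ is unambiguous.
\item[(c)] For each $t\in[0,1]$, the rule $o>4\,W_{\rm in}^{1-t}\,W_{\rm out}^{t}$ is unambiguous.
\end{itemize}
\end{theorem}

Rule (a) places no limit on debts or covered CDSs. For banks with deposits, it thus extends the uniqueness theorem of \cite{PW} for covered CDSs to networks with short positions and arbitrary topology.

\begin{proof}
In each case we split $J\xi$ into the direct part $J_0\xi$ and the part caused by $\Delta d$. By \eqref{eq:grad},
\begin{equation}\label{eq:cash}
l\,|\Delta d|\le\sum_{\text{in }D,P,P'}\delta_i|\xi_i|+(1-d)\sum_{\text{in }R,R'}\delta_i|\xi_i| .
\end{equation}

(a) Let $\lambda\ge2$. Take $p=1$, with $\omega=2$ on $R$ links and $\omega=1$ otherwise. The part caused by $\Delta d$ has norm at most $(l-o+2N)|\Delta d|\le l|\Delta d|$. The direct part has norm $(1-d)\sum_{R}\delta_i|\xi_i|+d\sum_{R'}\delta_i|\xi_i|$. By \eqref{eq:cash}, the two add up to at most $\|\omega\xi\|_1$, so this is a certificate.

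Let $\lambda<2$, and fix $o$ with $\max(\lambda,1)<o<2$. We build a circuit with two inputs and two outputs of kind $R$, all with weight $1$ and a small signal $s>0$. For $i=1,2$, input $i$ enters a seller $u_i$, whose buyer is $v_i$. Bank $u_i$ owes $\frac14$ to a bank $w_i$, and $v_i$ owes $\frac14$ to $w_{3-i}$. Output $i$ leaves $w_i$. The banks $w_i$ have deposits $o$, and the others have deposits $s$. Choose the funds so that every bank has loss $s$. These funds are positive, so all banks comply.

Perturb the inputs by $(1,-1)$. As $s\to0$, the losses of $u_1$ and $v_2$ respond by $4$, and those of $u_2$ and $v_1$ by $-4$. The response of the outputs thus tends to $\frac2o(1,-1)$. Under a certificate, applying \eqref{eq:cert} to the banks in topological order shows that no circuit increases $\|\omega\xi\|_p$. Our inputs and outputs have equal labels and weights, and $2/o>1$. So there is no certificate, and Theorem \ref{th:main} applies.

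(b) Take $p=\infty$, with $\omega=2/(1-x)$ on $D$ links, $\omega=2$ on $R$ and $R'$ links, and $\omega=1$ otherwise. If $\|\omega\xi\|_\infty\le2$, then \eqref{eq:cash} gives $l|\Delta d|\le(a-e)+2\Pi\le a$. Hence $|\Delta d|\le1-d$. This is the required bound on outgoing links of kinds $D$, $R$ and $R'$. The remaining outgoing links change by at most $|\xi_i|+|\Delta d|\le2$.

(c) Take $p=1/t$, with $\omega=2$ on $R$ and $R'$ links and $\omega=1$ otherwise. The direct part has norm at most $\frac12\|\omega\xi\|_p$. By \eqref{eq:cash} and H\"older's inequality, $|\Delta d|\le W_{\rm in}^{1-t}\|\omega\xi\|_p/o$. The other part therefore has norm at most $2W_{\rm out}^t|\Delta d|\le\frac12\|\omega\xi\|_p$.
\end{proof}

Every unambiguous regulation must enforce a geometric-mean limit similar to rule (c). Let $L$ be the unconditional liabilities of a bank, including deposits. Let $H$ be the total weight of the contracts in which it is the creditor or the buyer. Call the bank \emph{distressed} if $a<l$ when all its incoming signals are zero.

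\begin{theorem}\label{th:necessary}
For every unambiguous regulation, with any $c$, there are $t\in[0,1]$ and $K$ such that every compliant distressed bank with $H,N>0$ satisfies
\[ H^{1-t}N^t\le K L . \]
One can take $t=1/p$ and $K$ from any certificate.
\end{theorem}

\begin{proof}
Give all incoming links a small positive signal, so that the bank is still in default. Put $\xi_i=1$ on incoming links of kinds $D$ and $P'$, $\xi_i=-1$ on those of kind $P$, and $\xi_i=0$ otherwise. Then $\Delta d=H/l$. Considering only the outgoing $R$ links, \eqref{eq:cert} gives $N^tH/l\le KH^t/\min_i\mu_i$. As the signals tend to zero, $l\to L$ and the incoming margins tend to $1$.
\end{proof}

The union of two regulations with the same $c$ is again a regulation. It describes a market in which each bank may follow either one, such as two jurisdictions that recognize each other's rules.

\begin{theorem}\label{th:union}
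Rule (c) has a certificate only for $p=1/t$, so every exponent in $[1,\infty]$ is needed in Theorem \ref{th:main}. The union of two rules of type (c) with different $t$ falls under case (II). So does the union of rule (a) for $\lambda=2$ with rule (b).
\end{theorem}

\begin{proof}
Consider a bank that buys one naked CDS of weight $1$, is the reference of one of weight $\rho$, and has $e<o$. If it is compliant, then a certificate with exponent $1/t'$ requires $\rho^{t'}\le Ko$, by Theorem \ref{th:necessary}.

Rule (c) permits $o=5\rho^t$ for all rational $\rho>0$, which forces $t'=t$. Rule (a) permits $o=3\rho$, which forces $t'=1$ as $\rho\to0$. Rule (b) permits $e=3$ and $o=4$, which forces $t'=0$ as $\rho\to\infty$. In each of the unions these requirements conflict, so there is no certificate.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ang} D. Angluin. Local and global properties in networks of processors. STOC, 1980.
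\bibitem{AN} G. Aubrun and I. Nechita. The multiplicative property characterizes $\ell_p$ and $L_p$ norms. \emph{Confluentes Mathematici} 3, 2011.
\bibitem{Cer} M. \v{C}ert\'ik. Sharp approximation thresholds for clearing financial networks with credit default swaps. arXiv:2611.00855, 2026.
\bibitem{DFZ} C. Daskalakis, G. Farina and B. H. Zhang. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, 2026.
\bibitem{DHK} S. Dohn, K. A. Hansen and A. Klinkby. Improved hardness results for the clearing problem in financial networks with credit default swaps. arXiv:2409.18717, 2024.
\bibitem{EN} L. Eisenberg and T. H. Noe. Systemic risk in financial systems. \emph{Management Science} 47, 2001.
\bibitem{Fis} T. Fischer. No-arbitrage pricing under systemic risk: accounting for cross-ownership. \emph{Mathematical Finance} 24, 2014.
\bibitem{GY} P. Glasserman and H. P. Young. How likely is contagion in financial networks? \emph{Journal of Banking and Finance} 50, 2015.
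\bibitem{IKV1} S. D. Ioannidis, B. de Keijzer and C. Ventre. Strong approximations and irrationality in financial networks with financial derivatives. arXiv:2109.06608, 2021.
\bibitem{IKV2} S. D. Ioannidis, B. de Keijzer and C. Ventre. Clearing financial networks with derivatives: from intractability to algorithms. arXiv:2312.05139, 2023.
\bibitem{MT} A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{Journal of Mathematical Systems, Estimation, and Control} 3, 1993.
\bibitem{Ost} A. Ostrowski. \"Uber das Nichtverschwinden einer Klasse von Determinanten und die Lokalisierung der charakteristischen Wurzeln von Matrizen. \emph{Compositio Mathematica} 9, 1951.
\bibitem{PW} P. A. Papp and R. Wattenhofer. Default ambiguity: finding the best solution to the clearing problem. arXiv:2002.07741, 2020.
\bibitem{Lp} Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. Preprint, arXiv:2612.20066, 2026.
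\bibitem{SSB1} S. Schuldenzucker, S. Seuken and S. Battiston. Default ambiguity: credit default swaps create new systemic risks in financial networks. \emph{Management Science} 66, 2020.
\bibitem{SSB2} S. Schuldenzucker, S. Seuken and S. Battiston. The computational complexity of financial networks with credit default swaps. arXiv:1710.01578, 2017.
\bibitem{Sha} J. S. Shamma. Robust stability with time-varying structured uncertainty. \emph{IEEE Transactions on Automatic Control} 39, 1994.
\bibitem{Var} R. S. Varga. \emph{Ger\v{s}gorin and His Circles}. Springer, 2004.
\bibitem{Wil} J. C. Willems. Dissipative dynamical systems, part I. \emph{Archive for Rational Mechanics and Analysis} 45, 1972.
\end{thebibliography}

\appendix

\section{Relays, mixers and terminals}\label{app:gadgets}

All our gadgets rest on one observation. Fix a nonempty book $\B$, incoming signals, a loss $d\in(0,h)$, and a number
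\begin{equation}\label{eq:large}
l\ge\frac{(C+3)\,|\B|}{h-d}.
\end{equation}
Choose the deposits so that the liabilities equal $l$, and the funds so that the assets equal $(1-d)l$. Then $o\ge l-|\B|>C|\B|$, and the buffer is at least
\[ (1-d)l-|\B|-c\,(l+|\B|)\ge(h-d)l-2|\B|>C|\B| . \]
So the bank is compliant and has loss $d$. By \eqref{eq:grad}, the derivative of $d$ with respect to an incoming signal of weight $\delta$ is $\delta/l$ for kinds $D$ and $P'$, $-\delta/l$ for kind $P$, and $(1-d)\delta/l$ for kinds $R$ and $R'$. With $d=h/2$, this also provides the bank $z$ in the proof of Theorem \ref{th:hard}.

\begin{proof}[Proof of Lemma \ref{lem:gadgets}]
(a) A rich seller turns an $R$ link into a $P$ link with the same signal, with derivative $1$. Define an \emph{inverter} to be a rich seller followed by its buyer, where the buyer has one outgoing link of kind $D$, $R$ or $R'$, and all weights are $\delta'$. We can give the buyer any loss $d\in(0,h)$. With equality in \eqref{eq:large}, the inverter has derivative $-(h-d)/(2C+6)$.

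The relay starts with a bank that receives the given input and has one standard output of weight $\delta'$. With equality in \eqref{eq:large}, its derivative has absolute value at least
\[ \frac{h\,\delta}{4(C+3)(\delta+\delta')}\ge\frac{h}{8(C+3)}\min(1,\delta/\delta') . \]
If needed to obtain the sign of $g$, we continue with an inverter that has a standard output. We then produce the required output signal $x$ as follows.
\begin{itemize}
\item For kinds $D$, $R$ and $R'$, use an inverter with loss $x$. Here $h-x=h\mu'$.
\item For kind $P$, do the same with an $R$ link, and append a rich seller.
\item For kind $P'$, let $y=\max(\sqrt x,h/2)$. Use an inverter with loss $x/y$ and an outgoing $R'$ link, and append an insurer with loss $y$. Here $h-x/y\ge h-\sqrt x\ge h\mu'/2$. The derivative through the insurer is at least $y\ge h/2$.
\end{itemize}
In each case, the total derivative has absolute value at least a positive constant times $\mu'\min(1,\delta/\delta')$. For small enough $\eta$ this is at least $|g|$, and diluting the first bank makes the derivative exactly $g$.

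(b) Use a single bank that sells the CDSs of the first list and is the reference of those in the second. Its book has weight $2W$. Give it loss $h/2$ and $l=(1-h/2)W/\eta$, which satisfies \eqref{eq:large} for small enough $\eta$. The derivatives are then $\eta\delta_i/W$.

(c) A constant signal $x>0$ of kind $D$, $R$ or $R'$ is supplied by a bank with loss $x$ and no other link. For kind $P$, append a rich seller to such a bank. For kind $P'$, use a debtor and an insurer that both have loss $\sqrt x$. For $x=0$, use rich banks instead. An output of kind $D$, $P$ or $P'$ is absorbed by one rich bank, and an output of kind $R$ or $R'$ by two rich banks in series.
\end{proof}

\section{Proof of Theorem \ref{th:cert}}\label{app:local}

Let $p$ and $K$ be as in Lemma \ref{lem:uniform}. A \emph{test} is a compliant bank in a state, together with a vector $\xi$ on its active incoming links. The \emph{amplitude} of an active link end is its entry in $\xi$ or in $J\xi$. Inactive ends have amplitude zero. We need a function $\omega$ that satisfies \eqref{eq:cert} for all tests.

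\subsection{The case $p=\infty$}

Call a perturbation of a circuit \emph{small} if $|\xi_i|\le\mu_i/K$ at every active input. For a label $\ell$, consider the absolute amplitudes at outputs with label $\ell$, over all circuits and all small perturbations. Let $m(\ell)$ be the supremum of these numbers together with $\mu(\ell)/K$. By Lemma \ref{lem:uniform}, $\mu/K\le m\le1$. We set $\omega=1/m$.

Take a test with $|\xi_i|<m(\ell_i)$ on each active incoming link. If $|\xi_i|\le\mu_i/K$, leave link $i$ as an input. Otherwise, some circuit with a small perturbation has an output with label $\ell_i$ and absolute amplitude above $|\xi_i|$. Multiply this perturbation by a number in $[-1,1]$ so that the amplitude equals $\xi_i$. Scale the circuit so that the weights agree, and join this output to link $i$.

Using separate copies for different $i$, we obtain a circuit with a small perturbation. Hence every outgoing amplitude of the test is at most $m$ of its label in absolute value. By homogeneity in $\xi$, this is \eqref{eq:cert}.

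\subsection{The case $p<\infty$}

The \emph{energy} of a link end is its weight times the $p$-th power of its absolute amplitude. For a test, let $\nu(\ell)$ be the energy of its outgoing ends with label $\ell$, minus the energy of its incoming ends with label $\ell$. Writing $\Omega=\omega^p$, we need
\[ 1\le\Omega\le(K/\mu)^p\qquad\text{and}\qquad\sum_\ell\Omega(\ell)\,\nu(\ell)\le0\quad\text{for every test.} \]

The bounds on $\Omega$ define a product of compact intervals, and each test involves finitely many labels. By Tychonoff's theorem, it suffices to satisfy any finite set of tests. By the minimax theorem, it then suffices to satisfy each nonnegative combination of their functions $\nu$ separately. Multiplying $\xi$ by $y^{1/p}$ multiplies $\nu$ by $y$, so we may take the combination to be a plain sum, which we again call $\nu$. The best choice for this sum is $\Omega=1$ where $\nu>0$, and $\Omega=(K/\mu)^p$ where $\nu<0$. It thus remains to prove
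\begin{equation}\label{eq:goal}
\sum_{\ell:\,\nu(\ell)>0}\nu(\ell)\ \le\sum_{\ell:\,\nu(\ell)<0}\Big(\frac K{\mu(\ell)}\Big)^p\,|\nu(\ell)| .
\end{equation}

The difficulty is that two ends with the same label may differ in weight or amplitude. We overcome this by averaging over scaled copies.

Consider the abelian group of triples (weight, amplitude, time) in $\mathbb Q_{>0}\times(\mathbb R\setminus\{0\})\times\mathbb Z$, where the first two coordinates are multiplied and the third is added. To each end $i$ of our tests with nonzero amplitude, assign the element $g_i$ consisting of its weight, its amplitude, and the time $0$ if it is incoming or $1$ if it is outgoing. These finitely many elements generate a subgroup $G$, which is a product of some $\mathbb Z^k$ with a finite group. Let $A\subseteq G$ be the product of a large box with this finite group. As the box grows, both $\bigcup_ig_iA$ and $\bigcap_ig_iA$ have size $(1+o(1))|A|$.

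Fix $A$, and let $Q$ be a large number. For every test and every $(\lambda,\alpha,\tau)\in A$, take
\[ \big\lfloor Q/(\lambda|\alpha|^p)\big\rfloor \]
copies of the bank, scaled by $\lambda$ and with all amplitudes multiplied by $\alpha$. In such a copy, the \emph{type} of end $i$ is its label together with the element $g_i\cdot(\lambda,\alpha,\tau)$. Ends of the same type have the same kind, signal, weight and amplitude, and hence the same energy. For fixed $(\lambda,\alpha,\tau)$, the copies of end $i$ together have $Q$ times its original energy, up to an error that does not grow with $Q$.

Within each type, join as many outgoing ends to incoming ends as possible. Leave all ends of amplitude zero unjoined. Every joined link leads from a bank with time $\tau$ to a bank with time $\tau+1$, so we obtain a circuit. If we perturb its inputs by their assigned amplitudes, then by the chain rule all other ends receive their assigned amplitudes too.

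Consider a type $(\ell,g)$ with $g\in\bigcap_ig_iA$. Every end $i$ with label $\ell$ contributes to it through exactly one element of $A$. Its outgoing energy minus its incoming energy is therefore $Q\nu(\ell)$, up to the rounding error. This difference remains on outputs if it is positive, and on inputs if it is negative. Only $o(|A|)$ other types occur, and each has energy $O(Q)$.

Now apply Lemma \ref{lem:uniform} to this circuit, raise it to the power $p$, and divide by $Q|A|$. Let $Q\to\infty$, and then let the box grow. Only finitely many labels occur, so the factors $(K/\mu)^p$ are bounded and the other types contribute nothing in the limit. What remains is \eqref{eq:goal}. \qed

\end{document}
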